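# Logarithmically Many Subgradients Suffice for Nuclear Norm Regularization with Entrywise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many subgradients are needed to minimize a nonsmooth entrywise loss plus a nuclear norm penalty. Subgradient methods use $O(\epsilon^{-2})$ of them to reach accuracy $\epsilon$. We show that for Lipschitz entrywise losses the answer is $\Theta(\log(1/\epsilon))$, in every dimension. Our method is deterministic and needs no smoothness, strong convexity or growth condition. The nuclear norm may be replaced by any known convex regularizer. We also find where this general phenomenon ends. If the loss is a sum over blocks of two coordinates, polylogarithmically many subgradients still suffice. With blocks of three coordinates, polynomially many can be necessary.

## 1. Introduction

Our subject is the matrix problem

$$\min_{X\in\mathbb{R}^{m\times n}} F(X)=f(X)+\lambda\|X\|_*,\qquad f(X)=\sum_{ij}f_{ij}(X_{ij}), \tag{1}$$

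where $m\ge n$ and the $f_{ij}$ are convex functions available only through their subgradients. Avron, Kale, Kasiviswanathan and Sindhwani (2012) call such an $f$ a *sum loss*. Examples include matrix completion with absolute, hinge or quantile loss. Their stochastic subgradient method probes $k$ columns of a subgradient per iteration and needs $O(n/(k\epsilon^2))$ iterations, which amounts to $O(\epsilon^{-2})$ full subgradients. For arbitrary convex $f$, high dimension and small $\lambda$, that count is optimal (Nemirovski & Yudin, 1983). However, their analysis uses the entrywise structure only to make a probe cheap. We ask whether it can also make the probes few.

Without the regularizer the answer is easy: bisect all entries in parallel. With it, no part of an entry's range can be discarded, since information about other entries may later push that entry anywhere.

Two lines of earlier work bear on the question. The first obtains linear convergence for nuclear norm problems from additional assumptions, such as smoothness with strong convexity or a growth condition (Allen-Zhu et al., 2017; Garber, 2026), or a null space property (Kümmerle et al., 2026). The second is separable convex programming, where piecewise linear models on adaptive grids are classical (Meyer, 1979). Tabulating each $f_{ij}$ takes about $\epsilon^{-1/2}$ evaluations, given function values (Rote, 1992). Under linear constraints, Hochbaum & Shanthikumar (1990) obtain a logarithmic dependence on $1/\epsilon$, but their grids grow with the number $N$ of variables and with the subdeterminants of the constraints. The closest result is that of Dong et al. (2022), who minimize a sum of $N$ low-dimensional convex terms with $\tilde O(N\log(1/\epsilon))$ calls to individual terms. Their calls are sequential, so the resulting bound on the number of full subgradients is still linear in $N$. We know of no earlier bound that is subpolynomial in both $N$ and $1/\epsilon$.

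We prove the following.

- For a sum loss and any known convex regularizer, 20 subgradients per round shrink an error bound by the factor $3/4$ (Theorem 2.5).
- For (1) with a Lipschitz loss, $O(n\log(1/\epsilon))$ column probes suffice, and this is optimal even for randomized algorithms (Theorems 3.1 and 3.2).
- For losses that are sums over $d$-dimensional blocks, with a general known regularizer, the number of subgradients is $O(\log^4(1/\epsilon))$ for $d=2$. It can be as large as $\epsilon^{-1/15}$ for every $d\ge3$ (Theorems 4.2 and 4.3).

These are bounds on the number of subgradients. Each round also solves an explicit convex subproblem, whose cost we give in Section 3. Our iterates need not have low rank.

### 1.1. Preliminaries

We work with the more general problem

$$F^*=\min_{x\in\mathbb{R}^N}F(x),\qquad F(x)=\sum_{i=1}^N f_i(x_i)+\psi(x), \tag{2}$$

where each $f_i:\mathbb{R}\to\mathbb{R}$ is convex. We make three assumptions.

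1. The function $\psi$ is known, closed and convex, with nonempty compact domain.
2. An *evaluation* at any $x\in\mathbb{R}^N$ returns $(g_1(x_1),\dots,g_N(x_N))$, where $g_i(s)\in\partial f_i(s)$ is a fixed selection.
3. We know intervals $[l_i,r_i]$ such that $g_i$ is constant on $(-\infty,l_i]$ and on $[r_i,\infty)$.

The third assumption can be enforced by *clipping*: replace $g_i(s)$ by the value of $g_i$ at the point of $[l_i,r_i]$ nearest to $s$. This leaves $f_i$ unchanged on the interval and does not increase it elsewhere. Put

$$V=\sum_i(r_i-l_i)\big(g_i(r_i)-g_i(l_i)\big).$$

An affine change of each coordinate preserves $V$, so in Section 2 we take $[l_i,r_i]=[0,1]$.

When discussing one coordinate we drop the index $i$. The function $g$ is nondecreasing and $f$ is its primitive. Let $\mu$ be the distributional derivative of $g$, a nonnegative measure of mass $g(1)-g(0)$. For $a\ge0$, the second difference of $f$ satisfies

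$$S(z,a):=f(z+a)-2f(z)+f(z-a)=\int\big(a-|s-z|\big)_+\,d\mu(s). \tag{3}$$

Powers of two may have negative exponents.

## 2. Mesh Descent

Each coordinate carries a center $z$, a radius $a>0$, and a set of points at which $g$ is known.

**Definition 1** (Mesh and Model). *A* mesh *$\mathcal P$ is the union of $\mathbb{R}\setminus(0,1)$ and a finite set. For $s>z$ let $\pi(s)$ be the smallest mesh point that is at least $s$. For $s<z$ let $\pi(s)$ be the largest mesh point that is at most $s$. The* model *centered at $z$ is*

$$U(x)=\int_z^x g(\pi(s))\,ds.$$

The integrand is a nondecreasing step function, so $U$ is convex and piecewise linear. It is determined by the values of $g$ on the mesh.

**Definition 2** (Covering). *The mesh* covers *$(z,a)$ if $|\pi(s)-s|\le\max\{a/2,\,|s-z|\}$ for every $s\ne z$.*

Thus the mesh may become geometrically coarser away from the center.

### 2.1. Basic Algorithm

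In each round we minimize the model plus $\psi$ and move halfway to the minimizer. The radius of a coordinate is halved unless that coordinate has moved by more than its radius.

**Algorithm 1** Mesh-Descent

**Input:** $z^{(0)}\in\operatorname{dom}\psi$, number of rounds $T$, tolerance $\delta\ge0$

- Evaluate at the all-zeros and all-ones vectors. Set $\mathcal P_i\leftarrow\mathbb{R}\setminus(0,1)$ and $a_i^{(0)}\leftarrow1$.
- **for** $t=0$ **to** $T-1$ **do**
  - Enlarge each $\mathcal P_i$ so that it covers $(z_i^{(t)},a_i^{(t)})$, evaluating $g_i$ at the new points.
  - Let $U_i$ be the model centered at $z_i^{(t)}$.
  - Let $x^{(t)}$ minimize $\sum_iU_i(x_i)+\psi(x)$ to within $\delta$.
  - $z^{(t+1)}\leftarrow\frac12(z^{(t)}+x^{(t)})$
  - $a_i^{(t+1)}\leftarrow\frac12\max\{a_i^{(t)},\,|z_i^{(t+1)}-z_i^{(t)}|\}$ for every $i$
- Return $z^{(T)}$.

The analysis follows the pattern of iterative refinement (Adil et al., 2019): a model that is accurate up to a constant rescaling yields a constant fraction of the available progress. The first lemma shows that our model has this property, up to a second difference.

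**Lemma 2.1.** *If the mesh covers $(z,a)$, then for every $x\in\mathbb{R}$,*

$$f(x)-f(z)\le U(x)\qquad\text{and}\qquad U\Big(\frac{x+z}{2}\Big)\le\frac{f(x)-f(z)}{2}+\frac{S(z,a)}{2}.$$

*Proof.* By reflection we may assume $x\ge z$. The first inequality holds because $g(\pi(s))\ge g(s)$ for $s>z$. For the second, write

$$U\Big(\frac{x+z}{2}\Big)-\frac{f(x)-f(z)}{2}=\int_0^{(x-z)/2}\big[g(\pi(z+v))-g(z+2v)\big]\,dv.$$

For $v\ge a/2$, covering gives $\pi(z+v)\le z+2v$, so the integrand is nonpositive. For $v<a/2$, it gives $\pi(z+v)\le z+v+a/2$. The integrand is then at most $g(z+v+a/2)-g(z+2v)$, which is nonnegative. Hence the integral is at most

$$\int_0^{a/2}\big[g(z+v+a/2)-g(z+2v)\big]\,dv=\tfrac12\big[f(z+a)-2f(z+a/2)+f(z)\big].$$

The right side equals $\frac12S(z+a/2,a/2)$. By (3) and the triangle inequality, this is at most $\frac12S(z,a)$. ☐

A coordinate that moves far may land where its mesh is coarse. The next lemma shows that the gain from convexity along the move pays for its new radius.

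**Lemma 2.2.** *Let $z'=(z+x)/2$, $\rho=|z'-z|$ and $a'=\frac12\max\{a,\rho\}$. Then*

$$f(z')+S(z',a')\le\tfrac12\big(f(z)+S(z,a)\big)+\tfrac12f(x).$$

*Proof.* Fix $s$ and put $w=|s-z'|$. The quantity

$$\tfrac12\big(a-|s-z|\big)_++\tfrac12(\rho-w)_+$$

is at least $\frac12(a-\rho-w)+\frac12(\rho-w)=a/2-w$. It is also at least $\rho/2-w$, and at least $0$. So it is at least $(a'-w)_+$. Integrating against $\mu$ gives

$$S(z',a')\le\tfrac12S(z,a)+\tfrac12S(z',\rho).$$

Now add $f(z')$ to both sides and use $f(z')+\frac12S(z',\rho)=\frac12(f(z)+f(x))$. ☐

**Theorem 2.3.** *Algorithm* Mesh-Descent *satisfies*

$$F(z^{(T)})-F^*\le(3/4)^T\big(F(z^{(0)})-F^*+V\big)+2\delta.$$

*Proof.* Define the potential

$$E_t=F(z^{(t)})-F^*+\sum_iS_i\big(z_i^{(t)},a_i^{(t)}\big).$$

By (3), $E_t\ge F(z^{(t)})-F^*$ and $E_0\le F(z^{(0)})-F^*+V$.

Let $x^*$ solve (2) and put $u=\frac12(x^*+z^{(t)})$. We apply the first part of Lemma 2.1, then the choice of $x^{(t)}$, and then the second part of Lemma 2.1 together with convexity of $\psi$:

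$$\begin{aligned}F(x^{(t)})&\le\sum_i\big[f_i(z_i^{(t)})+U_i(x_i^{(t)})\big]+\psi(x^{(t)})\\&\le\sum_i\big[f_i(z_i^{(t)})+U_i(u_i)\big]+\psi(u)+\delta\\&\le F^*+\tfrac12E_t+\delta.\end{aligned}$$

Summing Lemma 2.2 over the coordinates and using convexity of $\psi$ again gives

$$E_{t+1}\le\tfrac12E_t+\tfrac12\big(F(x^{(t)})-F^*\big)\le\tfrac34E_t+\tfrac12\delta.$$

Iterating this inequality proves the theorem. ☐

### 2.2. Decreasing the Number of Evaluations per Round

The points $z\pm2^{j}a/2$ for $j\ge0$ cover $(z,a)$. Adding them afresh in round $t$ can cost order $t$ evaluations, which gives $O(\log^2(1/\epsilon))$ in total. To remove a logarithm we must reuse old points in every coordinate simultaneously. An amortized bound is not enough, because the slowest coordinate determines the cost of a round.

The points at scale $h$ stay useful until the center has traveled a distance of order $h$. We therefore schedule their renewal like the carries of a binary counter that records the distance traveled. For one coordinate, let

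$$\sigma_t=\sum_{j<t}|z^{(j+1)}-z^{(j)}|,\qquad\sigma_{-1}=0.$$

To *refresh* a power of two $h$ in round $t$ is to add to the mesh all odd multiples of $h$ in $(z^{(t)}-5h,\,z^{(t)}+5h)$. There are at most five of them.

**Algorithm 2** Refine (one coordinate, round $t$)

- Let $b_t$ be the largest power of two that is at most $a^{(t)}/2$.
- Refresh $b_t$, $2b_t$ and $4b_t$.
- Refresh each power of two $h\ge8b_t$ that has an odd multiple in $(\sigma_{t-1},\sigma_t]$.

**Lemma 2.4.** *Algorithm* Refine *adds at most 20 points per round. After round $t$ of* Refine*, the mesh covers $(z^{(t)},a^{(t)})$.*

*Proof.* The radius update gives $\sigma_t-\sigma_{t-1}\le2a^{(t)}<8b_t$. So $(\sigma_{t-1},\sigma_t]$ contains at most one multiple of $8b_t$. That number is positive, and hence is an odd multiple of exactly one power of two. At most four scales are therefore refreshed.

We next prove the following invariant. *For each power of two $h$ with $b_t\le h\le1/2$, there is a round $j\le t$ in which $h$ was refreshed and such that $(\sigma_j,\sigma_t]$ contains no odd multiple of $h$.*

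It holds for $t=0$ because $b_0=1/2$. Let $t\ge1$. If $h$ is refreshed in round $t$, take $j=t$. Otherwise $h\ge8b_t$ and $(\sigma_{t-1},\sigma_t]$ contains no odd multiple of $h$. Since $a^{(t)}\ge a^{(t-1)}/2$, we have $b_t\ge b_{t-1}/2$, and so $h\ge b_{t-1}$. The round $j$ supplied by the invariant at time $t-1$ therefore still works.

The invariant implies $|z^{(t)}-z^{(j)}|\le\sigma_t-\sigma_j<2h$. Consequently, for $b_t\le h\le1/2$, the mesh contains every odd multiple of $h$ at distance less than $3h$ from $z^{(t)}$.

Now take $s\ne z^{(t)}$. Put $w=\max\{a^{(t)}/2,|s-z^{(t)}|\}$, and let $h$ be the largest power of two that is at most $w$. Then $h\ge b_t$. Let $p$ be the first multiple of $h$ at or beyond $s$, moving away from $z^{(t)}$. We have

$$|p-s|<h\le w\qquad\text{and}\qquad|p-z^{(t)}|<w+h<3h.$$

If $p\notin(0,1)$, then $p$ is a mesh point by definition. Otherwise $p$ is an odd multiple of a power of two $h'\in[h,1/2]$, and it is a mesh point by the preceding paragraph. In both cases $|\pi(s)-s|\le w$. ☐

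One evaluation serves one new point in every coordinate. Combining Lemma 2.4 with Theorem 2.3 gives our main result.

**Theorem 2.5.** *For every $N$ and every $\psi$,* Mesh-Descent *with* Refine *makes at most $20T+2$ evaluations and returns $z^{(T)}$ with*

$$F(z^{(T)})-F^*\le(3/4)^T\big(F(z^{(0)})-F^*+V\big)+2\delta.$$

## 3. Application: Nuclear Norm Regularization

As in Avron et al. (2012), suppose that (1) has a minimizer $X_{\rm opt}$ in $\mathcal K=\{X:\|X\|_{\rm F}\le\Delta\}$, where $\Delta$ is known. A *column probe* returns one chosen column of the subgradient $\nabla f(X)$ at a chosen matrix $X$. An evaluation costs $n$ column probes.

**Theorem 3.1.** *Let $f$ be a sum loss, $\lambda\ge0$ and $0<\epsilon\le1/2$. A deterministic algorithm finds $X$ with $F(X)\le F(X_{\rm opt})+\epsilon G\Delta$ using*

1. *$O(\log(1/\epsilon))$ evaluations, if $f$ is $G$-Lipschitz in the Frobenius norm;*
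2. *$O(\log(mn/\epsilon))$ evaluations, if $\|\nabla f(X)\|_{\rm F}\le G$ is assumed only for $X\in\mathcal K$.*

The second case has the assumptions of Avron et al. In terms of their $k$-column probes, the first case takes $O(\lceil n/k\rceil\log(1/\epsilon))$ probes in place of $O(n/(k\epsilon^2))$.

*Proof.* Index the entries by $i$. Let $\psi$ be $\lambda\|\cdot\|_*$ plus the indicator of $\mathcal K$. Put $z^{(0)}=0$, $\eta=\epsilon/5$ and $\delta=\eta G\Delta$. The subgradient inequality at $0$ gives $F(0)-F^*\le G\Delta$. This remains true after clipping to intervals that contain $0$.

*Case 2.* Clip every entry to $[-\Delta,\Delta]$, which does not change $f$ on $\mathcal K$. A matrix whose only nonzero entry is $\pm\Delta$ lies in $\mathcal K$, so $|g_i(\pm\Delta)|\le G$. Hence $V\le4mnG\Delta$, and Theorem 2.5 gives the claim.

*Case 1.* Two evaluations give $G_i=\max\{|g_i(-\Delta)|,|g_i(\Delta)|\}$. By separability, these maxima are all attained at one matrix with entries $\pm\Delta$, so $\sum_iG_i^2\le G^2$. If $G_i=0$, the term $f_i$ is constant on $[-\Delta,\Delta]$ and can be dropped. Clip each other entry to $[-r_i,r_i]$, where

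$$r_i=\min\Big\{\Delta,\ \frac{\Delta G_i}{\eta G}\Big\},$$

and call the resulting loss $\tilde f$. If $r_i<|s|\le\Delta$, then $G_i\le\eta G|s|/\Delta$, and so

$$0\le f_i(s)-\tilde f_i(s)\le2G_i|s|\le2\eta Gs^2/\Delta.$$

Thus $0\le f-\tilde f\le2\eta G\Delta$ on $\mathcal K$. Moreover, $V\le\sum_i4r_iG_i\le4G\Delta/\eta$. By Theorem 2.5, $O(\log(1/\eta))$ rounds solve the clipped problem to within $\eta G\Delta+2\delta$. The total error is at most $5\eta G\Delta=\epsilon G\Delta$. ☐

**Running time.** In case 1 each model is $G$-Lipschitz, because its slopes in entry $i$ are at most $G_i$ in absolute value. For a $G$-Lipschitz convex function plus a convex function with domain in $\mathcal K$, the primal-dual method of Chambolle & Pock (2011) has error $O(G\Delta/J)$ after $J$ proximal steps on each. The proximal step for the model is entrywise and explicit. The one for $\psi$ is singular value thresholding followed by scaling into $\mathcal K$. The total arithmetic is therefore $\tilde O(mn^2/\epsilon)$. Up to logarithms, this matches the primal-dual method with exact proximal access to $f$, although $f$ is consulted only $O(\log(1/\epsilon))$ times.

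**Optimality.** A counting argument shows that the number of probes in case 1 is tight.

**Theorem 3.2.** *Let $\lambda\le G/(2\sqrt n)$. Suppose a randomized algorithm makes at most $Q$ column probes and attains error $\epsilon G\Delta$ with probability at least $1/2$ on every instance of case 1. Then*

$$Q\ge n\log_2\frac1{11\epsilon}-1.$$

*Proof.* Draw $\xi$ uniformly from $[0,\Delta/\sqrt n]^n$. Let $x$ denote the first row of $X$, and put $f(X)=G\|x-\xi\|_1/\sqrt n$. Since $\|X\|_*\ge\|x\|_2\ge\|\xi\|_2-\|x-\xi\|_1$,

$$F(X)\ge\lambda\|\xi\|_2+\frac{G}{2\sqrt n}\|x-\xi\|_1.$$

So $e_1\xi^\top\in\mathcal K$ is optimal, and success requires $\|x-\xi\|_1\le R:=2\epsilon\Delta\sqrt n$.

Choose the subgradients in the first row from $\{\pm G/\sqrt n\}$. Each probe then has two possible answers, so for fixed random coins there are at most $2^Q$ outputs. An $\ell_1$ ball of radius $R$ has volume $(2R)^n/n!\le(4e\epsilon\Delta/\sqrt n)^n$. The success probability is therefore at most $2^Q(4e\epsilon)^n$, and $4e<11$. ☐

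## 4. Beyond Entrywise Losses

We now ask how large the terms of the loss can be before the exponential speedup is lost.

**Definition 3** (Block Problem). *A* $d$-block problem *has the form (2) with $x_i\in\mathbb{R}^d$. Each $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex and 1-Lipschitz. The function $\psi$ satisfies Assumption 1, and its domain lies in the product of the unit balls. An evaluation returns the value and a subgradient of every $f_i$ at $x_i$. An* $\epsilon$-solution *is a point with $F(x)\le F^*+\epsilon N$.*

Subgradient methods find an $\epsilon$-solution with $O(\epsilon^{-2})$ evaluations for every $d$. For $d=1$, clip to $[-1,1]$ and start from a minimizer of $\psi$ plus the linearization of the loss at $0$. The initial error is at most $2N$ and $V\le4N$, so Theorem 2.5 gives $O(\log(1/\epsilon))$ evaluations.

### 4.1. Blocks of Dimension Two

Here we use lower models built from tangent planes, as in Kelley (1960). The key fact is that a nonnegative convex function of one variable can be approximated multiplicatively with few queries (compare Halman et al., 2009). We apply it on the sides of concentric squares.

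**Lemma 4.1.** *Let $D\ge0$ be convex and 2-Lipschitz on $\mathbb{R}^2$, let $\|z\|_2\le1$, and let $0<\delta<1/2$. With $O(\log^3(1/\delta))$ queries for values and subgradients, one can construct a convex piecewise linear function $M$ with $0\le M\le D$ and*

$$D\Big(\frac{x+z}{2}\Big)\le\frac58\big(D(z)+M(x)\big)+4\delta\qquad\text{whenever }\|x\|_2\le1.$$

*Proof.* Let $M$ be the maximum of $0$ and the tangent planes at all queried points.

First consider a segment of length at most 4, and query its endpoints. Recursively bisect an interval, querying its midpoint, if it is longer than $\delta$ and one of the following holds:

- the slopes along the segment at its endpoints have strictly opposite signs;
- the values of $\log(D+\delta)$ at its endpoints differ by more than $\log(5/4)$.

At each depth, at most one interval meets the first condition. The function $\log(D+\delta)$ is unimodal on the segment and has total variation at most $2\log(1+8/\delta)$, so $O(\log(1/\delta))$ intervals at each depth meet the second. The segment therefore costs $O(\log^2(1/\delta))$ queries.

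On a final interval of length at most $\delta$ we have $D\le M+4\delta$. On any other final interval, one endpoint $p$ has a tangent that is nondecreasing into the interval. There $M\ge D(p)$ and $D\le\frac54D(p)+\delta/4$. So on the whole segment,

$$D\le\tfrac54M+4\delta. \tag{4}$$

Apply this procedure to the sides of the squares $\{u:\|u-z\|_\infty=h\}$, for all powers of two $h\in(\delta/2,2]$. Also query $z$.

Suppose $\|x-z\|_\infty\ge\delta$. Then $u=z+\rho(x-z)$ lies on one of the squares for some $\rho\in(1/2,1]$. By (4) and convexity of $M$,

$$D(u)\le\tfrac54\big((1-\rho)D(z)+\rho M(x)\big)+4\delta.$$

Substituting this into $D(\frac{x+z}2)\le(1-\frac1{2\rho})D(z)+\frac1{2\rho}D(u)$ gives the claim.

If instead $\|x-z\|_\infty<\delta$, the claim follows from $M(x)\ge D(z)-2\sqrt2\,\delta$ and $D(\frac{x+z}2)\le D(z)+\sqrt2\,\delta$. ☐

**Theorem 4.2.** *For $0<\epsilon\le1/2$, an $\epsilon$-solution of any 2-block problem can be found deterministically with $O(\log^4(1/\epsilon))$ evaluations.*

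*Proof.* We maintain $z\in\operatorname{dom}\psi$ and affine functions $\ell_i\le f_i$. Put

$$\Lambda=\min_x\Big(\sum_i\ell_i(x_i)+\psi(x)\Big)\le F^*,\qquad\Gamma=F(z)-\Lambda.$$

Initially $\ell_i$ is a tangent at $0$ and $z$ attains $\Lambda$, so $\Gamma\le2N$.

Each $\ell_i$ is a global minorant of a 1-Lipschitz function, so it is 1-Lipschitz. We may therefore apply Lemma 4.1 to $D_i=f_i-\ell_i$ at $z_i$. We do so for all blocks in parallel.

Let $x$ minimize $\sum_i(\ell_i+M_i)+\psi$, with value $\Lambda'\in[\Lambda,F^*]$. The definition of $\Lambda$ gives

$$\sum_iD_i(z_i)\le\Gamma\qquad\text{and}\qquad\sum_iM_i(x_i)\le\Lambda'-\Lambda\le\Gamma.$$

Put $z'=(z+x)/2$. Writing $\frac58=\frac12+\frac18$ in Lemma 4.1 and using convexity of $\psi$, we obtain

$$F(z')\le\tfrac12F(z)+\tfrac12\Lambda'+\tfrac14\Gamma+4N\delta.$$

The optimality condition at $x$ supplies affine functions $\ell_i'\le\ell_i+M_i\le f_i$ with $\min(\sum_i\ell_i'+\psi)=\Lambda'$. The gap of the new state $(z',\ell')$ is

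$$\Gamma'=F(z')-\Lambda'\le\tfrac34\Gamma+4N\delta.$$

With $\delta=\epsilon/32$, the gap is at most $\epsilon N$ after $O(\log(1/\epsilon))$ repetitions. ☐

### 4.2. Blocks of Dimension Three

**Theorem 4.3.** *Let $d\ge3$. For every sufficiently small $\epsilon$, there are $N\le1/\epsilon$ and a polytope with indicator $\psi$ for which the following holds. Any randomized algorithm that finds an $\epsilon$-solution of every $d$-block problem with this $\psi$, with probability at least $1/2$, needs at least $\epsilon^{-1/15}$ evaluations.*

The regularizer here is not the nuclear norm. The theorem marks the limit of results that, like Theorems 2.5 and 4.2, hold for all regularizers.

We encode pointer chasing (see Nisan & Wigderson, 1993). A three-dimensional convex function can store many bits while revealing only one per query. The obstacle is that a convex program admits mixtures of paths, and a small wrong component could be amplified from layer to layer. We prevent this by placing pointers on lines of a finite plane, which overlap little. Each pointer is stored by Shamir's secret sharing (Shamir, 1979), which also corrects errors (McEliece & Sarwate, 1981).

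*Proof.* It suffices to treat $d=3$. Let $H=\lceil\epsilon^{-1/15}\rceil$ and $B_0=\lceil10\log_2H\rceil$. Let $K$ and $q$ be the smallest powers of two with

$$K\ge16B_0H^2,\qquad q\ge8K^2B_0H.$$

Then $K=O(H^2\log H)$ and $q=O(H^5\log^3H)$. For large $H$ we have $B:=\log_2(Kq)\le B_0$.

*Hidden data.* Choose $K$ slopes in $\mathbb{F}_q$ and label them $2,4,\dots,2K$. Let $\mathcal L$ be the set of the $Kq$ lines in $\mathbb{F}_q^2$ with these slopes, and let $\theta(L)$ be the label of the line $L$. Each point lies on exactly one line with each label, and two distinct lines share at most one point.

Identify $\mathcal L$ with the field $\mathbb{F}$ of order $2^B$, and write field elements as $B$-bit strings. Assign to each point $u\in\mathbb{F}_q^2$ a nonzero $\alpha_u\in\mathbb{F}$ through an injective function of its first coordinate. The $\alpha_u$ are then distinct along every line.

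Below, "polynomial" means a polynomial over $\mathbb{F}$ of degree less than $q/2$. For each layer $t\in\{1,\dots,H\}$ and each $L\in\mathcal L$, draw an independent uniform polynomial $p_{t,L}$. Its *shares* are the values $p_{t,L}(\alpha_u)$ for $u\in L$. Fix $L_1$, and define the hidden path by $L_{t+1}=p_{t,L_t}(0)$.

*The loss.* There is one block for each $(t,u,j,c)$ with $t\le H$, $u\in\mathbb{F}_q^2$, $1\le j\le B$ and $c\in\{0,1\}$. Thus $N=2HBq^2$. For an integer $\theta$, put

$$v_\theta=(1,\theta,\theta^2),\qquad\phi_\theta(y)=(1-\theta^2)y_1+2\theta y_2-y_3,$$

so that $\phi_\theta(v_{\theta'})=1-(\theta-\theta')^2$.

In every block, the odd labels $1,3,\dots,2K+1$ are *forbidden*. In block $(t,u,j,c)$, the label of a line $L\ni u$ is also forbidden if bit $j$ of $p_{t,L}(\alpha_u)$ differs from $c$. The loss of the block is

$$\max\Big\{0,\ \max_{\theta\text{ forbidden}}\phi_\theta(y)\Big\}.$$

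The oracle returns this value and the gradient of a maximizing piece. It breaks ties in a fixed order in which the even labels come last.

*The polytope.* A *flow* consists of numbers $w_t(L,p)\ge0$, indexed by layers, lines and polynomials, such that $\sum_pw_t(L,p)=\nu_t(L)$. Here $\nu_1$ is the unit mass at $L_1$, and

$$\nu_{t+1}(L')=\sum_{L}\ \sum_{p:\,p(0)=L'}w_t(L,p).$$

A flow generates the point whose block $(t,u,j,c)$ equals $\sum w_t(L,p)\,v_{\theta(L)}$. This sum runs over the lines $L\ni u$ and the polynomials $p$ for which bit $j$ of $p(\alpha_u)$ equals $c$. Let $\psi$ be the indicator of the polytope of all such points. It does not depend on the hidden data.

The unit flow along the hidden path, with the hidden polynomials, puts in each block either $0$ or a vector $v_\theta$ with $\theta$ not forbidden. Hence $F^*=0$.

*A good solution reveals $L_{H+1}$.* Let a flow generate $x$, and let $F_t$ be the loss in layer $t$. Put

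$$e_t=1-\nu_t(L_t),\qquad\gamma_t=\sum_{p\ne p_{t,L_t}}w_t(L_t,p).$$

Then $e_1=0$ and $e_{t+1}\le e_t+\gamma_t$.

For each $u\in L_t$ and each $j$, take the block of layer $t$ in which $\theta(L_t)$ is forbidden, and bound its loss below by $\phi_{\theta(L_t)}$. Sum these bounds. A wrong polynomial on $L_t$ differs from the hidden one at more than $q/2$ points, so its weight is counted at least $q/2$ times, with coefficient 1. Any other line meets $L_t$ at most once, so its weight is counted at most $B$ times, with coefficient at least $-4K^2$. Therefore

$$F_t\ge\frac q2\,\gamma_t-4K^2B\,e_t.$$

By the choice of $q$, this gives $e_{t+1}\le(1+1/H)e_t+2F_t/q$, and hence $e_{H+1}\le6F(x)/q$. If $F(x)\le q/13$, then every flow generating $x$ has $\nu_{H+1}(L_{H+1})>1/2$. Such an $x$ determines $L_{H+1}$.

*Fewer than $H$ evaluations do not reveal $L_{H+1}$.* For fixed $y$, the map $\theta\mapsto\phi_\theta(y)$ has degree at most two, so it has at most one strict local maximum on the integers. At most one even label can therefore beat all the odd labels. The answer of a block thus depends on at most one share, whose position is determined by the query. Say that the query *touches* this share.

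A line is *opened* in a layer once $q/2$ of its shares in that layer have been touched. Suppose the algorithm makes $T<H$ evaluations. It touches at most $2Bq^2H$ shares per layer, so it opens at most $4BqH$ lines per layer. This is a fraction at most $4BH/K$ of $\mathcal L$.

Let $\tau_t$ be the index of the evaluation that opens $L_t$ in layer $t$, with $\tau_t=\infty$ if there is none. Condition on the algorithm's coins and on all polynomials except $p_{t,L_t}$. The queries up to and including number $\min\{\tau_t,T\}$ are determined by fewer than $q/2$ adaptively chosen shares of $p_{t,L_t}$. Any $q/2$ values of a uniform polynomial at distinct points are independent and uniform. These queries are therefore independent of $L_{t+1}=p_{t,L_t}(0)$, which is uniform. So for $t<H$,

$$\Pr\big[\tau_{t+1}\le\min\{\tau_t,T\}\big]\le4BH/K.$$

If none of these events occurs, then $\tau_H\le T$ would force $1\le\tau_1<\dots<\tau_H\le T<H$, which is impossible. Hence $\tau_H=\infty$ except with probability $4BH^2/K\le1/4$. By the same independence argument, the probability that $\tau_H=\infty$ and the algorithm names $L_{H+1}$ is at most $1/(Kq)$. Thus $\Pr[F(x)\le q/13]<1/2$ for its output $x$.

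*Normalization.* The blocks of the polytope have norm $O(K^2)$, and the losses are $O(K^2)$-Lipschitz. Rescale both to meet Definition 3. An $\epsilon$-solution of the rescaled problem has original error

$$O(\epsilon NK^4)=q\cdot O(\epsilon H^{14}\log^8H),$$

which is less than $q/13$ for small $\epsilon$. Finally, $N=O(H^{11}\log^7H)\le1/\epsilon$ for small $\epsilon$. ☐

## References

Adil, D., Kyng, R., Peng, R., and Sachdeva, S. Iterative refinement for $\ell_p$-norm regression. In *SODA*, 2019.

Allen-Zhu, Z., Hazan, E., Hu, W., and Li, Y. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. In *NeurIPS*, 2017.

Avron, H., Kale, S., Kasiviswanathan, S. P., and Sindhwani, V. Efficient and practical stochastic subgradient descent for nuclear norm regularization. In *ICML*, 2012.

Chambolle, A. and Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40, 2011.

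Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In *NeurIPS*, 2022.

Garber, D. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

Halman, N., Klabjan, D., Mostagir, M., Orlin, J., and Simchi-Levi, D. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34, 2009.

Hochbaum, D. S. and Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37, 1990.

Kelley, J. E. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8, 1960.

Kümmerle, C., Masak, T., and Stöger, D. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

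McEliece, R. J. and Sarwate, D. V. On sharing secrets and Reed-Solomon codes. *Communications of the ACM*, 24, 1981.

Meyer, R. R. Two-segment separable programming. *Management Science*, 25, 1979.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

Rote, G. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

Shamir, A. How to share a secret. *Communications of the ACM*, 22, 1979.
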